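# The Minimal Light Exposure for Compressive Fourier Transform Interferometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Fourier Transform Interferometry (FTI) of a fluorescent specimen, the scarce resource is light. Moshtaghpour, Jacques, Cambareri, Antoine and Roblin proposed to spend a fixed exposure on fewer and brighter flashes, placed by variable density sampling. We ask how little light suffices when the number, positions and intensities of the flashes are all free and may depend on earlier readings. Suppose that a spectrum has at most $k_j$ nonzero coefficients among the $N_j$ Haar wavelets of level $j$. We prove that the least exposure giving error $\varepsilon$ under read-out noise $\sigma$ is, up to absolute constants,
$$\frac{\sigma}{\varepsilon}\Big(\sum_j\Big[\sqrt{N_j}\,k_j\log\frac{eN_j}{k_j}\Big]^{2/3}\Big)^{3/2}.$$
A fixed illumination with convex reconstruction attains this bound. We also determine how much light structured illumination saves on a homogeneous patch. For spectra of bounded variation, compression lowers the exposure from at least order $\varepsilon^{-7/2}$ to exactly order $\varepsilon^{-5/2}$. For Sobolev spectra we find the exact asymptotic constant. It is attained by an explicit variable density scheme, and by no fixed illumination.

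## 1. Introduction

An FTI imager records the Fourier transform of the spectrum at each pixel, one Optical Path Difference (OPD) at a time. Every reading illuminates the specimen, and a fluorescent dye bleaches once it has received a certain amount of light. A long scan must therefore be a dim one.

Moshtaghpour et al. [1] proposed to light only some OPD positions. In Coded Illumination FTI (CI-FTI) all pixels share these positions, while in Structured Illumination FTI (SI-FTI) each pixel has its own. In their constrained-exposure model, the light saved on skipped positions brightens the remaining ones, and the detector noise stays the same. The budget thus bounds the *sum* of the measurement amplitudes, whereas compressive sensing usually bounds the sum of their squares.

The authors of [1] ask how this budget should be allocated. They study equal flashes drawn by Variable Density Sampling (VDS), and observe that an intermediate number of flashes works best. We ask for the limit itself: **what is the least exposure with which any illumination and any reconstruction can reach a prescribed accuracy?**

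### 1.1 Contributions

*(i) A two-thirds law.* Thm. 1 gives the minimal exposure for every sparsity profile, with no logarithmic gap. The lower bound covers adaptive strategies, and the upper bound uses a fixed list of flashes of graded intensities. For $K$-sparse spectra, the density of [1] needs at least order $\log N$ times the minimal light. For some profiles, equal flashes lose a power of $N$.

*(ii) Coded versus structured illumination.* Thm. 2 compares the architectures on a patch of pixels sharing a spectrum (Table 1).

*(iii) Spectra that are not sparse.* Thm. 3 gives the exact order for bounded variation. Thm. 4 gives the exact constant for Sobolev classes, with the optimal density and intensities in closed form.

| Illumination | Exposure per pixel, in units of $\sigma\sqrt N/\varepsilon$ |
|---|---|
| Dimmed Nyquist scan | $\asymp\sqrt{NH/n}$ |
| CI-FTI with the density of [1] | $\gtrsim H\log N/\sqrt n$ |
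| Best CI-FTI | $\asymp H/\sqrt n$ |
| Best SI-FTI | $\asymp H/n+\sqrt{H/n}$ |

*Table 1. A patch of $n$ pixels sharing a $K$-sparse spectrum of length $N$, with $H\asymp K\log(eN/K)$.*

### 1.2 Related works

The theory of Fourier sampling with wavelet sparsity counts measurements. It includes VDS [2] and multilevel sampling [3, 4, 5], which was applied to FTI in [6]. Some logarithmic losses in sample counts are unavoidable. Random sampling of a bounded orthonormal system can require an extra logarithm [7]; see [8] for recent upper bounds. Siegel [9] proved a logarithmic gap between Fourier sampling numbers and Gelfand widths of $L_1$-Besov balls. No such loss occurs in our bounds on light.

Van den Broek et al. [10] compared several compressive set-ups with full sampling at constant dose, using Fisher information on a known support. They found no gain under pure Poisson noise, and a gain for the single-pixel camera under strong read-out noise. Raginsky et al. [11] gave risk bounds for flux-preserving matrices under Poisson noise. Neither work optimizes over Fourier illuminations.

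For adaptively chosen Fourier samples, Hassanieh et al. [12] proved a lower bound with a $\log\log N$ loss. Davenport et al. [13] proved a risk bound that omits the logarithmic cost of finding the support. For smooth signals, Pinsker [14] found the exact risk at given noise levels, and Belitser [15] optimized those levels under a budget on total precision. Stadler et al. [16] optimize the truncation of an interferogram under a time budget. Here precision is quadratic in the resource, and we optimize over randomized and adaptive allocations.

Our proofs borrow several ideas. Prop. 1 uses Maurey's empirical method, as in [17], and a separation by magnitude, as in [18]. The new ingredient is to give each magnitude its own intensity. Prop. 2 is a form of Thomas's theorem that feedback at most doubles the capacity of a Gaussian multiple access channel [19]. Lemma 1 is the cosine version of estimates in [4]. Our decoder localizes the weighted square-root LASSO of [20], which removes its dependence on the number of levels. The lower bounds in Thm. 4 use Pinsker's Gaussian priors.

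### 1.3 Paper Organization

Sec. 2 states two general tools. Secs. 3 and 4 describe the acquisition and sparsity models. Coded and structured illumination are treated in Secs. 5 and 6, and non-sparse spectra in Sec. 7. The longer proofs are in the appendices.

### 1.4 Notations

The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. Logarithms are natural, $\|\cdot\|$ is the Euclidean or operator norm, and $u_+=\max\{u,0\}$. We set
$$H(s,D):=s\log(e+D/s),\qquad H(0,D):=0.$$
This function increases in both arguments. It is subadditive in $s$, because $H(s,D)/s$ decreases.

## 2. Preliminaries on Sensing with an Intensity Budget

### 2.1 From Variable Density to Variable Intensity

A function with few coefficients can hide its energy in rare, tall peaks. Many samples are needed to hit such peaks, but dim samples suffice to see them. We therefore use layers $i=0,1,\dots$ of random samples, whose sizes grow like $2^{i/2}$ and whose intensities decay like $2^{-3i/4}$.

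For positive weights $\beta=(\beta_r)$, define
$$\|v\|_\beta:=\Big(\sum_r\beta_r|v_r|^{10}\Big/\sum_r\beta_r\Big)^{1/10},$$
with value zero for an empty list.

**Proposition 1.** *Let $\mu$ be the uniform distribution on a finite set $\Omega$. Let $\phi_t:\Omega\to[-1,1]$ be finitely many functions, with weights $\omega_t\ge1$ such that $\sum_te^{-\omega_t}\le D$. For every $s>0$ there is a finite list of points $l_r\in\Omega$ and intensities $\beta_r\in(0,1]$ such that $\sum_r\beta_r\lesssim H(s,D)$ and every $f=\sum_t\zeta_t\phi_t$ satisfies*
$$\|f\|_{L^2(\mu)}\le\frac1{\sqrt s}\sum_t\omega_t|\zeta_t|+C\,\big\|(\beta_rf(l_r))_r\big\|_\beta ,$$
*where $C$ is an absolute constant.*

The proof is in App. A.

### 2.2 The Information Carried by Adaptive Flashes

**Proposition 2.** *Let $V,W_1,\dots,W_k$ be independent, with each $W_i$ finitely valued. Consider finitely many observations*
$$y_r=a_r\Big(\phi_0(l_r,V)+\sum_{i=1}^k\phi_i(l_r,W_i)\Big)+e_r,$$
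*where the $e_r\sim\mathcal N(0,\sigma^2)$ are independent of each other and of $(V,W)$, and $(l_r,a_r)$ is a function of $V,y_1,\dots,y_{r-1}$. If $\sum_{i\ge1}\phi_i(l,W_i)^2\le v(l)$ always holds, then*
$$I(W;y\mid V)\le\mathbb E\sum_r\log\big(1+a_r^2v(l_r)/\sigma^2\big).$$

*Proof.* For $S\subset\{1,\dots,k\}$, the chain rule and independence give
$$I(W;y\mid V)\le I(W_S;y\mid W_{S^c},V)+I(W_{S^c};y\mid W_S,V).$$
The first term is at most the expected relative entropy of the law of $y$ given $(W,V)$ with respect to any law depending only on $(W_{S^c},V)$. Choose the law under which, given the past, $y_r$ is Gaussian with mean $a_r(\phi_0+2\sum_{i\in S^c}\phi_i)$ and variance $\sigma^2+a_r^2v(l_r)$. Let $\Delta_r=\sum_{i\in S}\phi_i-\sum_{i\in S^c}\phi_i$, evaluated at $l_r$. The resulting bound is
$$\frac12\,\mathbb E\sum_r\Big[\log\Big(1+\frac{a_r^2v(l_r)}{\sigma^2}\Big)+\frac{a_r^2(\Delta_r^2-v(l_r))}{\sigma^2+a_r^2v(l_r)}\Big].$$
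Now average over all subsets $S$. The law of the experiment does not depend on $S$, and the average of $\Delta_r^2$ is $\sum_{i\ge1}\phi_i^2\le v(l_r)$. The second information term has the same average as the first. ∎

## 3. Acquisition Model

Let $N=2^J$ with $J\ge1$, and index vectors from $0$. We describe the spectrum at a pixel by its values $x\in\mathbb R^N$ at positive wavenumbers. The Fourier transform of the symmetrized spectrum is then the orthogonal cosine transform
$$F_{0t}=N^{-1/2},\qquad F_{lt}=\sqrt{2/N}\,\cos\frac{\pi l(t+1/2)}N\quad(l\ge1).$$
A *flash* of intensity $a_r\ge0$ at OPD index $l_r$ returns
$$y_r=a_r(Fx)_{l_r}+e_r,\qquad e_r\sim_{\rm i.i.d.}\mathcal N(0,\sigma^2).\tag{1}$$

A *strategy with exposure $B$* fires any fixed finite number of flashes, subject to $\sum_ra_r\le B$. Each flash may depend on a random seed and on the earlier readings. A *fixed* illumination depends on neither. The constrained-exposure scheme of [1] takes $M$ flashes of intensity $B/M$, at independent positions drawn with probability proportional to $\min\{1,1/l\}$.

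**Definition 1.** The *minimal exposure* $B(\mathcal X,\varepsilon)$ of a class $\mathcal X\subset\mathbb R^N$ is the infimum of the $B$ for which some strategy and estimator achieve $\sup_{x\in\mathcal X}\mathbb E\|\hat x-x\|^2\le\varepsilon^2$.

A fixed illumination can be run in one sweep of the mirror. Indeed, flashes at the same OPD can be merged without loss of precision, since $(\sum a_r)^2\ge\sum a_r^2$.

## 4. Sparse Models for a Spectrum

Write $x=\Psi z$ in the Haar basis, ordered from coarse to fine, and put $U=F\Psi$. Let $I_0=\{0\}$, let $I_j=\{2^{j-1},\dots,2^j-1\}$ for $1\le j\le J$, and let $N_j=|I_j|$. These sets index both the wavelet *levels* and the OPD *octaves*. We write $z_j$ for the restriction of $z$ to $I_j$, and $U^{bj}$ for the block of $U$ on $I_b\times I_j$.

Given integers $0\le k_j\le N_j$, the class $\Sigma_{\mathbf k}$ consists of the spectra with $\|z_j\|_0\le k_j$ for all $j$. The class $\Sigma_K$, used in [1], consists of those with $\|z\|_0\le K$. We always assume $1\le K\le N/2$.

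**Lemma 1.** *For $l\in I_b$ and $t\in I_j$,*
$$|U_{lt}|\lesssim N_j^{-1/2}2^{-|b-j|},\qquad\|U^{bj}\|\lesssim2^{-|b-j|/2}.$$

The proof is in App. B. The next proposition bounds from below the light needed by one level.

**Proposition 3.** *Fix a level $j$, an integer $1\le k\le N_j$ and $\rho>0$. Choose $k$ disjoint blocks of $q=\lfloor N_j/k\rfloor$ indices in $I_j$. Let $z_j$ have one entry $\pm\rho/\sqrt k$ in each block, with independent uniform positions and signs, and let the other levels be independent of $z_j$. For any strategy, let $b_r$ be the octave of $l_r$ and set*
$$u_r=\frac{a_r\rho}{\sigma\sqrt{N_j}}\,2^{-|b_r-j|}.$$
*There is an absolute constant $c_*>0$ such that, for every estimator,*
$$\mathbb E\sum_r\min\{u_r,u_r^2\}\le c_*H(k,N_j)\quad\Longrightarrow\quad\mathbb E\|\hat z_j-z_j\|^2\ge\rho^2/20 .$$

*Proof.* Let $W_i$ be the content of block $i$, and let $V$ collect the seed and the other levels. We have $\log(1+u^2)\le\min\{u,u^2\}$ and $k\log2q\asymp H(k,N_j)$. For small $c_*$, Prop. 2 and Lemma 1 therefore give $I(W;y\mid V)\le\frac14k\log2q$.

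Round each block of $\hat z_j$ to the nearest of its $2q$ possible values, and let $p$ be the error probability averaged over the blocks. Fano's inequality and concavity give
$$h(p)+p\log2q\ge\tfrac34\log2q,$$
where $h$ is the binary entropy. Since $h(1/10)<\frac12\log2$, we get $p>1/10$. Each wrongly rounded block contributes at least $\rho^2/(2k)$ to the squared error. ∎

## 5. Coded Illumination

Under a purely spectral prior the pixels can be treated separately, so we consider one pixel. In the construction below, $k_0,\dots,k_J$ may be any positive real numbers.

### 5.1 Acquisition Strategy

Each level leaks into the neighbouring octaves. We account for this by setting
$$s_b=C_0\sum_j2^{-3|b-j|/4}k_j,$$
where $C_0\ge1$ is an absolute constant fixed below.

For $l\in I_b$ and $t\in I_j$, Lemma 1 bounds $\sqrt{N_b}|U_{lt}|$ by a number $\kappa_{bj}\asymp\sqrt{N_b/N_j}\,2^{-|b-j|}$. Apply Prop. 1 with
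$$\Omega=I_b,\qquad s=s_b,\qquad\phi_t(l)=\sqrt{N_b}\,U_{lt}/\kappa_{bj},\qquad\omega_t=1+(j-b)_+ .$$
Here $\sum_te^{-\omega_t}\le2N_b$ and $\omega_t\kappa_{bj}\lesssim2^{-|b-j|/2}$.

Given a gain $T_b>0$, fire the resulting flashes with intensities $a_r=T_b\beta_r$. Octave $b$ then receives exposure $\lesssim T_bH(s_b,N_b)$. Write its readings as $y^b=A_bz+e^b$, and put $\nu_b(v)=\sqrt{N_b}\,\|v\|_\beta/T_b$. Taking $f=\sqrt{N_b}\,Uh$ in Prop. 1 gives, for every $h\in\mathbb R^N$,
$$\|(Uh)_{I_b}\|\lesssim C_0^{-1/2}\sum_j2^{-|b-j|/8}\frac{\|h_j\|_1}{\sqrt{k_j}}+\nu_b(A_bh).\tag{2}$$
The implied constant does not depend on $C_0$.

### 5.2 Reconstruction Method and Guarantee

We solve one convex program per level. For level $i$, put $\lambda_j=2^{-|i-j|/16}$ and
$$P_1(h)=\sum_j\lambda_j\frac{\|h_j\|_1}{\sqrt{k_j}},\qquad P_2(h)=\sum_j\lambda_j\|h_j\|,\qquad Q(v)=\sum_b\lambda_b\nu_b(v^b).$$
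Let $A$ stack the matrices $A_b$. Since $U$ is orthogonal, Lemma 1 gives $\|h_j\|\lesssim\sum_b2^{-|b-j|/2}\|(Uh)_{I_b}\|$. Combine this with (2) and with $\lambda_j\le2^{|b-j|/16}\lambda_b$. For a large enough $C_0$ and an absolute constant $C_1$, we obtain
$$4P_2(h)\le P_1(h)+C_1Q(Ah)\qquad\text{for all }h.\tag{3}$$

Compute
$$z^{(i)}\in\operatorname*{arg\,min}_{w\in\mathbb R^N}\ P_1(w)+C_1Q(y-Aw),\tag{4}$$
and keep only level $i$ of the solution. That is, set $\hat z_i=z^{(i)}_i$ and $\hat x=\Psi\hat z$.

Let $\tau_j(x)$ be the $\ell_1$-distance from $z_j$ to the vectors with at most $k_j$ nonzero entries.

**Proposition 4.** *For every $x\in\mathbb R^N$,*
$$\mathbb E\|\hat x-x\|^2\lesssim\sum_j\frac{\tau_j(x)^2}{k_j}+\sigma^2\sum_b\frac{N_b}{T_b^2}.$$

*Proof.* Fix $i$ and put $h=z^{(i)}-z$. Let $S$ index the $\min\{\lfloor k_j\rfloor,N_j\}$ largest entries of each $z_j$. By Cauchy–Schwarz, $P_1(h_S)\le P_2(h)$. The triangle inequality gives
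$$P_1(z+h)\ge P_1(z)+P_1(h)-2P_1(h_S)-2P_1(z_{S^c}),\qquad Q(e-Ah)\ge Q(Ah)-Q(e).$$
Minimality in (4) therefore implies
$$P_1(h)+C_1Q(Ah)\le2P_2(h)+2P_1(z_{S^c})+2C_1Q(e).$$
By (3), the left side is at least $4P_2(h)$. Hence
$$\|\hat z_i-z_i\|\le P_2(h)\le\sum_j2^{-|i-j|/16}\Big(\frac{\tau_j(x)}{\sqrt{k_j}}+C_1\nu_j(e^j)\Big).$$
Square, sum over $i$, and apply Young's convolution inequality. Finally, Jensen's inequality gives $\mathbb E\|e^b\|_\beta^2\le(\mathbb Ee_1^{10})^{1/5}\lesssim\sigma^2$. ∎

It remains to choose the gains. Define
$$c_j=\sqrt{N_j}\,H(k_j,N_j),\qquad\Gamma(\mathbf k)=\Big(\sum_jc_j^{2/3}\Big)^{3/2}.$$

**Theorem 1 (Two-thirds law).** *For every $N$, every nonzero integer profile $\mathbf k$ and all $\sigma,\varepsilon>0$,*
$$B(\Sigma_{\mathbf k},\varepsilon)\asymp\frac\sigma\varepsilon\,\Gamma(\mathbf k).$$
*Moreover, for every positive real profile and every $B>0$, some fixed illumination with exposure $B$, decoded by (4), satisfies*
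$$\mathbb E\|\hat x-x\|^2\lesssim\sum_j\frac{\tau_j(x)^2}{k_j}+\frac{\sigma^2\Gamma(\mathbf k)^2}{B^2}\qquad\text{for all }x\in\mathbb R^N.\tag{5}$$

*Proof.* *Upper bound.* Put $c_b'=\sqrt{N_b}H(s_b,N_b)$. Subadditivity of $H$ and the inequality $N_b\le2^{|b-j|}N_j$ give
$$c'_b\lesssim\sum_j(1+|b-j|)\,2^{-|b-j|/4}c_j .$$
Since $u\mapsto u^{2/3}$ is subadditive, $\sum_b(c_b')^{2/3}\lesssim\Gamma^{2/3}$.

Take $T_b=\theta\sqrt{N_b}\,(c_b')^{-1/3}$. The exposure is $\lesssim\theta\Gamma^{2/3}$, and the noise term in Prop. 4 is $\lesssim\sigma^2\theta^{-2}\Gamma^{2/3}$. Choosing $\theta\asymp B\Gamma^{-2/3}$ proves (5). For an integer profile, replace its zero entries by positive numbers so small that $\Gamma$ at most doubles. All $\tau_j$ vanish on $\Sigma_{\mathbf k}$, so the upper bound follows.

*Lower bound.* Let $\pi_j=(c_j/\Gamma)^{2/3}$, so that $\sum_j\pi_j=1$. Draw the levels with $k_j\ge1$ independently as in Prop. 3, with $\rho_j=7\varepsilon\sqrt{\pi_j}$, and set the others to zero. Given a strategy with exposure $B$, put
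$$B_j=\mathbb E\sum_ra_r2^{-|b_r-j|}.$$
Then $\sum_jB_j\le3B$, so the levels with $B_j\le6B\pi_j$ have total $\pi$-mass at least $1/2$. For each of these levels,
$$\mathbb E\sum_ru_r\le\frac{42\,\varepsilon B\,\pi_j^{3/2}}{\sigma\sqrt{N_j}}=\frac{42\,\varepsilon B}{\sigma\Gamma}H(k_j,N_j).$$
If $B\le c_*\sigma\Gamma/(42\varepsilon)$, Prop. 3 gives a risk of at least $49\varepsilon^2/40>\varepsilon^2$. ∎

**Corollary 1.** *We have $B(\Sigma_K,\varepsilon)\asymp\sigma\sqrt N\,H(K,N)/\varepsilon$. The scheme of [1] needs exposure $\gtrsim B(\Sigma_K,\varepsilon)\log N$, whatever its number of flashes and its decoder.*

*Proof.* For the upper bound, use (5) with all $k_j=K$. Prop. 3 with $j=J$, $k=K$ and $\rho=5\varepsilon$ shows that every successful strategy has $B_J\gtrsim\sigma\sqrt NH(K,N)/\varepsilon$. We always have $B_J\le B$. The density of [1] gives each octave probability $O(1/J)$, so for that scheme $B_J\lesssim B/J$. ∎

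**Remark 1 (Several intensities are necessary).** Take $k_J=1$, take $k_j=N_j$ at one level with $N_j\asymp N^{1/3}$, and leave the other levels empty. The minimal exposure is of order $\sigma N^{1/2}\log N/\varepsilon$. A scheme with $M$ equal flashes needs $M\ge N_j$, because the class contains a subspace of that dimension. Since $\sum a_r^2=B^2/M$, Prop. 3 at level $J$ then forces $B\gtrsim\sigma N^{2/3}/\varepsilon$.

## 6. Structured Illumination

SI-FTI outperforms CI-FTI in the simulations of [1]. We quantify its advantage on a patch of $n$ pixels known to share a spectrum $x\in\Sigma_K$. Each pixel has independent noise and may receive exposure $B$. We compare three architectures:

- A Nyquist scan lights every pixel at every OPD with intensity $B/N$.
- CI-FTI may use any strategy whose flashes reach all pixels alike.
- SI-FTI may use any strategy whose flashes address individual pixels.

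**Theorem 2.** *Let $H=H(K,N)$. The least exposures per pixel that achieve $\mathbb E\|\hat x-x\|^2\le\varepsilon^2$ on $\Sigma_K$ satisfy*
$$B_{\rm nyq}\asymp\frac{\sigma\sqrt N}\varepsilon\sqrt{\frac{NH}n},\qquad B_{\rm ci}\asymp\frac{\sigma\sqrt N}\varepsilon\,\frac H{\sqrt n},\qquad B_{\rm si}\asymp\frac{\sigma\sqrt N}\varepsilon\Big(\frac Hn+\sqrt{\frac Hn}\Big).$$

*Proof.* In the first two architectures, the average over the pixels follows (1) with noise level $\sigma/\sqrt n$. The deviations from this average are independent noise and can be counted as part of the seed. Cor. 1 thus gives $B_{\rm ci}$.

A Nyquist scan observes $z$ in white noise of variance $\delta^2=\sigma^2N^2/(nB^2)$. The minimax risk over $K$-sparse vectors in that model is $\asymp\delta^2K\log(eN/K)$ [21], which gives $B_{\rm nyq}$.

For SI-FTI, pool the flashes of all pixels. They satisfy $\sum a_r\le nB$ and $\sum a_r^2\le nB^2$. Prop. 3 with $j=J$ and $\rho=5\varepsilon$ requires both
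$$\frac{nB\varepsilon}{\sigma\sqrt N}\gtrsim H\qquad\text{and}\qquad\frac{nB^2\varepsilon^2}{\sigma^2N}\gtrsim H,$$
which is the lower bound.

For the upper bound, use Sec. 5.1 with $k_j=K$ and $T_b=T(N_b/N)^{1/4}$. Each flash has intensity at most $T$, and the intensities sum to $O(TH)$. Take $m=\lceil n/H\rceil$ copies of this list and average the corresponding readings. By Prop. 4 the risk is $\lesssim\sigma^2N/(mT^2)$, so $T\asymp\sigma\sqrt{N/m}/\varepsilon$ suffices. Assign the flashes one at a time to the least exposed pixel. Each pixel then receives at most
$$O(TmH/n)+T\lesssim\frac{\sigma\sqrt N}\varepsilon\,\frac{H\sqrt m}n,$$
and $\sqrt m\le1+\sqrt{n/H}$. ∎

Thus coding saves a factor of order $\sqrt{N/H}$, and structuring saves a further factor of order $\sqrt{\min\{n,H\}}$.

The second saving depends on spatial redundancy. A finest spatial wavelet times a $K$-sparse spectrum is, up to signs, a patch with $n=4$. Over the whole class of jointly $K$-sparse volumes in [1], SI-FTI therefore still needs exposure $\gtrsim\sigma\sqrt NH/\varepsilon$ per pixel.

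**Remark 2 (Shot noise).** Suppose that $e_r$ has variance $\sigma^2+\gamma a_r$, a Gaussian model for the shot noise of a known mean light level. Then each of the three orders in Thm. 2 acquires the same additive term $\gamma NH/(n\varepsilon^2)$.

Indeed, intensity $a$ is now equivalent to intensity $\tilde a=a\sigma/\sqrt{\sigma^2+\gamma a}$ in (1), and
$$\max\{\tilde a,\gamma\tilde a^2/\sigma^2\}\le a\le\tilde a+\gamma\tilde a^2/\sigma^2.$$
Prop. 3 forces $\sum\tilde a_r^2\gtrsim\sigma^2NH/\varepsilon^2$ over the patch. Each of the three schemes above has $\sum\tilde a_r^2\lesssim\sigma^2NH/(n\varepsilon^2)$ at every pixel. The savings thus concern only the read-out term, in agreement with [10].

## 7. Minimal Exposure for Non-Sparse Spectra

### 7.1 Bounded Variation

Let
$$\mathcal V=\Big\{x:\ \sqrt N\sum_t|x_{t+1}-x_t|\le1\Big\}.$$
Here $\sqrt Nx$ samples a function of total variation at most one, and $\|x\|$ is its discrete $L^2$-norm. A *scan* is a fixed illumination with one flash, of intensity $a_l$, at each OPD $l$. It is *tapered* if $a_l$ is non-increasing. It is *flat* if $a_l$ is constant up to a freely chosen cutoff and zero beyond it.

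**Theorem 3.** *There is an absolute constant $\varepsilon_0>0$ such that, for $N^{-1}\le\varepsilon\le\varepsilon_0$,*
$$B(\mathcal V,\varepsilon)\asymp\sigma\varepsilon^{-5/2}.$$
*For $N^{-1/2}\le\varepsilon\le\varepsilon_0$, tapered scans need exposure $\gtrsim\sigma\varepsilon^{-3}$ and flat scans need exposure $\gtrsim\sigma\varepsilon^{-7/2}$, whatever the estimator.*

The proof is in App. C. Shortening, dimming or tapering a conventional scan therefore loses a power of $\varepsilon$.

### 7.2 Smooth Spectra and the Exact Constant

Fix $\alpha>0$ and let $\mathcal S_\alpha=\{x:\sum_ll^{2\alpha}(Fx)_l^2\le1\}$. Define
$$g_0(t)=\big(2(1-t)_+\big)^{2/3},\qquad g(t)=\begin{cases}g_0(t),&0\le t\le\frac12,\\[1mm]\frac43(1-t^2)_+,&t>\frac12.\end{cases}$$
Let $G=\int_0^1g(u^\alpha)\,du$ and $G_0=\int_0^1g_0(u^\alpha)\,du$, and put
$$L=\Big(\frac{2\alpha+3}{3\varepsilon^2}\Big)^{1/(2\alpha)},\qquad a=\sigma\sqrt{\frac{3G}{8\alpha}}\,L^{\alpha+1/2},\qquad t_l=(l/L)^\alpha .$$
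Consider an illumination with three zones:

- If $t_l\le\frac12$, light position $l$ with intensity $a\,g(t_l)$.
- If $\frac12<t_l<1$, light it with intensity $a$, but only with probability $\frac43(1-t_l^2)$.
- If $t_l\ge1$, leave it dark.

In the middle zone we use systematic sampling, so the number of flashes exceeds its mean by less than one.

**Theorem 4.** *As $\varepsilon\to0$ with $N\varepsilon^{1/\alpha}\to\infty$,*
$$B(\mathcal S_\alpha,\varepsilon)=(1+o(1))\,\sigma\sqrt{\frac{3G^3}{8\alpha}}\;\Big(\frac{2\alpha+3}{3\varepsilon^2}\Big)^{\frac{2\alpha+3}{4\alpha}},$$
*and the illumination above attains this value asymptotically. Among fixed illuminations, the same formula holds with $G$ replaced by the strictly larger number $G_0$.*

The proof is in App. D. Random variable density sampling is thus optimal even without sparsity. Its advantage here is small: for $\alpha=1$, fixed illuminations need about $3.6\%$ more light. Under the least favourable prior, every flash in the middle zone has signal-to-noise ratio exactly one.

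## 8. Conclusion

In the constrained-exposure model of [1], the minimal light is determined up to absolute constants for every Haar sparsity profile and for bounded variation. It is determined with its exact constant for Sobolev spectra. Adapting to earlier readings gains at most a constant factor in the first two cases, and asymptotically nothing in the third.

Our analysis assumes Gaussian noise, a linear response and no limit on peak intensity, and it does not use positivity of the spectrum. We have not optimized the constants in Thms. 1–3 or tested the illuminations numerically. A peak limit and exact Poisson statistics are natural next steps.

## Appendix A. Proof of Proposition 1

If $s\le1$, the empty list works, because $|f|\le\sum_t|\zeta_t|$. Let $s>1$, $H=H(s,D)$ and $R=2\sqrt s$. Throughout, $i$ ranges over the integers with $1\le2^i\le R$, so that $4^{-i}H\ge4^{-i}s\ge1/4$. Put
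$$p_i=\tfrac1{10}2^{-9i/4},\qquad d_i=\lceil C_2(i+1)4^{-i}s\rceil,\qquad M_i=\lceil C_3H2^{i/2}\rceil .$$
The absolute constant $C_2\ge1$ is chosen so that $2e^{-C_2(i+1)/128}\le p_i/64$ for all $i\ge0$.

Layer $i$ consists of $M_i$ independent points with law $\mu$, each with intensity $2^{-3i/4}$. Let $\mu_i$ be its empirical distribution. For any absolute constant $C_3\ge1$, the intensities of all layers sum to $O(H)$.

**Step 1: finite families.** Let $\mathcal F_i$ consist of the functions $(R/d_i)\sum_tm_t\phi_t$ with integers $m_t$ such that $\sum_t\omega_t|m_t|\le4d_i$. Put $\xi=d_i/(d_i+D)$. Each admissible $m$ satisfies $\prod_t(\xi e^{-\omega_t})^{|m_t|}\ge(\xi/e)^{4d_i}$. Summing over all integer vectors gives
$$|\mathcal F_i|\le(e/\xi)^{4d_i}\prod_t\frac{1+\xi e^{-\omega_t}}{1-\xi e^{-\omega_t}}\le(e/\xi)^{4d_i}e^{4\xi D}.$$
Therefore
$$\log|\mathcal F_i|\le8d_i+4d_i\log(1+D/d_i)\le C_4(i+1)^24^{-i}H$$
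for an absolute constant $C_4$.

**Step 2: choice of the layers.** We require, for all $i$ and all $\tilde f\in\mathcal F_i$,
$$\mu\{|\tilde f|\ge\tfrac34 2^i\}\ge p_i/2\quad\Longrightarrow\quad\mu_i\{|\tilde f|\ge\tfrac34 2^i\}\ge p_i/4.\tag{6}$$
By Chernoff's bound, this fails for a given $\tilde f$ with probability at most $e^{-M_ip_i/16}$. Layer $i$ thus fails with probability at most
$$\exp\Big(4^{-i}H\big[C_4(i+1)^2-C_32^{i/4}/160\big]\Big),$$
which is at most $e^{-i-2}$ for a large enough $C_3$. These probabilities sum to less than $1/2$. Fix layers satisfying (6).

**Step 3: an arbitrary function.** There is nothing to prove unless $\|f\|_{L^2(\mu)}>s^{-1/2}\sum_t\omega_t|\zeta_t|$. By homogeneity, assume that $\|f\|_{L^2(\mu)}=2$ and $\sum_t\omega_t|\zeta_t|\le R$. Then $|f|\le R$, and
$$4\le1+\sum_i4^{i+1}\mu\{|f|\ge2^i\}.$$
Since $\sum_i4^{i+1}p_i<3$, some $i$ has $\mu\{|f|\ge2^i\}\ge p_i$.

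Consider the random function that equals $R\,\mathrm{sign}(\zeta_t)\phi_t$ with probability $|\zeta_t|/R$, and equals zero with the remaining probability. Let $\tilde f$ be the mean of $d_i$ independent copies. By Markov's inequality, $\tilde f\in\mathcal F_i$ with probability at least $3/4$. At each point $l$, Hoeffding's inequality gives
$$\mathbb P\{|\tilde f(l)-f(l)|>2^i/4\}\le2e^{-d_i4^i/(128s)}\le p_i/64.$$
By Markov's inequality again, $(\mu+\mu_i)\{|\tilde f-f|>2^i/4\}\le p_i/8$ with probability at least $3/4$.

Choose $\tilde f$ with both properties. It satisfies the hypothesis of (6), and hence $\mu_i\{|f|\ge2^i/2\}\ge p_i/8$. Layer $i$ alone now gives
$$\sum_r\beta_r|\beta_rf(l_r)|^{10}\ge\frac{M_ip_i}8\,2^{-3i/4}\Big(\frac{2^{i/4}}2\Big)^{10}\gtrsim H\gtrsim\sum_r\beta_r .$$
Thus $\|(\beta_rf(l_r))_r\|_\beta\gtrsim1$, as required. ∎

## Appendix B. Proof of Lemma 1

Row $0$ and column $0$ of $U$ vanish, except for $U_{00}=1$. Let $l,j\ge1$, and let $t$ index the wavelet of level $j$ at position $p\in\{0,\dots,N_j-1\}$. Pairing the entries symmetric about its centre gives
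$$U_{lt}=w_j(l)\sin\frac{\pi l(p+1/2)}{N_j},\qquad w_j(l)=\frac{2\sqrt{2N_j}}N\,\frac{\sin^2(\pi l/(4N_j))}{\sin(\pi l/(2N))}.\tag{7}$$
Since $\sin(\pi l/(2N))\ge l/N$, we have $w_j(l)\le2\sqrt2\,N_j^{-1/2}\min\{l/N_j,N_j/l\}$. This proves the first bound.

Over any $2N_j$ consecutive values of $l$, Parseval's identity gives
$$\sum_l\Big|\sum_ph_pe^{\mathrm i\pi lp/N_j}\Big|^2=2N_j\|h\|^2.$$
The octave $I_b$ is covered by $\max\{1,2^{b-j}\}$ such windows. Hence $\|U^{bj}\|^2\lesssim4^{-|b-j|}\max\{1,2^{b-j}\}\le2^{-|b-j|}$. ∎

## Appendix C. Proof of Theorem 3

**Upper bound.** A Haar coefficient of level $j\ge1$ is at most $\frac12\sqrt{N/N_j}$ times the oscillation of $x$ on the support of the wavelet. Thus $\|z_j\|_1\le\frac12N_j^{-1/2}$ on $\mathcal V$.

Given $L\ge1$, take $k_j=N_j$ if $N_j\le L$, and $k_j=L(L/N_j)^{3/4}$ otherwise. Then $\sum_j\tau_j^2/k_j\lesssim L^{-2}$. In the first range $c_j\asymp N_j^{3/2}$, and in the second $c_j\lesssim L^{3/2}(L/N_j)^{1/4}\log(eN_j/L)$. Hence $\Gamma\lesssim L^{3/2}$. By (5), the risk is $\lesssim L^{-2}+\sigma^2L^3/B^2$. Choose $L\asymp1/\varepsilon$ and $B\asymp\sigma\varepsilon^{-5/2}$.

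**Lower bound.** Choose $j\ge1$ with $1/(40\varepsilon)<N_j\le1/(20\varepsilon)$. Use Prop. 3 with $k=N_j$ and $\rho=5\varepsilon$, setting the other levels to zero. These spectra have normalized variation at most $4\rho N_j\le1$. Success therefore requires $B\varepsilon/(\sigma\sqrt{N_j})\gtrsim N_j$, that is, $B\gtrsim\sigma\varepsilon^{-5/2}$.

**Scans.** For a flat scan of intensity $a$, the same prior gives $\sum_ru_r^2\lesssim a^2\varepsilon^2/\sigma^2$, because $\sum_bN_b4^{-|b-j|}\lesssim N_j$. A successful flat scan thus has
$$a\gtrsim\sigma\varepsilon^{-3/2}.\tag{8}$$

Next, let $\psi$ be the wavelet of level $1$, which has normalized variation $2$. By (7), $|(F\psi)_l|\asymp1/l$ for odd $l$, and $(F\psi)_l=0$ for even $l$. For $1\le M\le N/4$, let $V_M$ convolve the even extension to $\mathbb Z_{2N}$ with the de la Vallée Poussin kernel. Its multiplier lies in $[0,1]$, equals $1$ for $l\le M$, and vanishes for $l\ge2M$. The kernel has $\ell_1$-norm at most $3$. Hence $x=(\psi-V_M\psi)/8$ satisfies
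$$x\in\mathcal V,\qquad(Fx)_l=0\ \text{ for }l\le M,\qquad\|x\|^2\asymp1/M.$$
Since $N^{-1/2}\le\varepsilon\le\varepsilon_0$, we can choose $M\asymp\varepsilon^{-2}$ with $2\varepsilon\le\|x\|\lesssim\varepsilon$.

Suppose that a tapered scan has $a_M\|x\|\le\sigma/3$. Then every test between $x$ and $-x$ has average error probability above $1/3$, so the risk exceeds $\|x\|^2/3>\varepsilon^2$. A successful tapered scan therefore has $a_M\gtrsim\sigma/\varepsilon$, and $B\ge Ma_M\gtrsim\sigma\varepsilon^{-3}$. In particular, a successful flat scan reaches $M$, and (8) gives $B\ge Ma\gtrsim\sigma\varepsilon^{-7/2}$. ∎

## Appendix D. Proof of Theorem 4

Write $\theta=Fx$. The claimed exposure is $aGL$, and the definitions give
$$L^{-2\alpha}+\frac{\sigma^2GL}{4a^2}=\Big(1+\frac{2\alpha}3\Big)L^{-2\alpha}=\varepsilon^2.\tag{9}$$
The exposure is a fixed power of $\varepsilon$, so factors $1+o(1)$ in the risk do not affect the result. In this appendix, constants may depend on $\alpha$ and on a fixed parameter $\delta\in(0,1)$.

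**Upper bound.** Set $\hat\theta_l=(1-t_l)y_l/(ag(t_l))$ in the first zone. Set $\hat\theta_l=y_l/(2a)$ at the lit positions of the second zone, and $\hat\theta_l=0$ elsewhere. We have $g^3=4(1-t)^2$ in the first zone and $1-\frac34g=t^2$ in the second. In all three zones it follows that
$$\mathbb E(\hat\theta_l-\theta_l)^2\le t_l^2\theta_l^2+\frac{\sigma^2}{4a^2}g(t_l).$$
Since $\sum_lg(t_l)\sim GL$, the risk is at most $(1+o(1))\varepsilon^2$ by (9), and the exposure is $(1+o(1))aGL$. For a fixed illumination, apply the rule of the first zone to all $t_l<1$, with $g_0,G_0$ in place of $g,G$.

**Gaussian priors.** Suppose that variances $v_l$, with $v_0=0$, satisfy
$$\sum_ll^{2\alpha}v_l\le1+o(1),\qquad\max_ll^{2\alpha}v_l=O(1/L).\tag{10}$$
Draw independent $\theta_l\sim\mathcal N(0,(1-\delta)v_l)$. By Bernstein's inequality, this prior leaves $\mathcal S_\alpha$ with probability $e^{-\Omega(L)}$. We may project any estimator onto the convex set $\mathcal S_\alpha\cap\{\theta_0=0\}$, which lies in the unit ball. Since $\mathbb E\|\theta\|^4=O(1)$, the exceptional event contributes $e^{-\Omega(L)}$ to the Bayes risk.

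Let $E_l$ be the total light given to position $l$. Even for an adaptive strategy, the posterior is a product of Gaussians. The readings add precision $\sum_{r:l_r=l}a_r^2/\sigma^2\le E_l^2/\sigma^2$ to coordinate $l$. The worst-case risk is therefore at least
$$(1-\delta)\,\mathbb E\sum_l\frac{v_l}{1+v_lE_l^2/\sigma^2}-e^{-\Omega(L)}.\tag{11}$$

**Lower bound for all strategies.** Define $\vartheta(t)=-3g'(t)/(8t)$ on $(0,1)$. Thus $\vartheta=g/(4t(1-t))$ for $t\le\frac12$, and $\vartheta=1$ for $t\ge\frac12$. Take $v_l=\sigma^2a^{-2}\vartheta(t_l)$ for $1\le l<L$, and $v_l=0$ otherwise.

The function $t^2\vartheta(t)$ is bounded, and integration by parts gives
$$\int_0^1u^{2\alpha}\vartheta(u^\alpha)\,du=\frac{3G}{8\alpha}.$$
Hence $\sum_ll^{2\alpha}v_l\to1$, and (10) holds. We claim that, for all $\xi\ge0$,
$$\frac{\vartheta}{1+\vartheta\xi^2}+\frac\xi2\ \ge\ t^2\vartheta+\frac34g.\tag{12}$$
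For $t\ge\frac12$, the difference between the two sides is $\xi(\xi-1)^2/(2+2\xi^2)\ge0$. For $t\le\frac12$, put $\xi=g\eta$. Using $\vartheta g^2=(1-t)/t$, the difference is
$$\frac g4\cdot\frac{(\eta-1)^2\,\big(2(1-t)(\eta+1)-1\big)}{t+(1-t)\eta^2}\ \ge0 .$$

Now suppose that $\sum_lE_l\le aGL$, and apply (12) with $\xi=E_l/a$. For every outcome, the sum in (11) is at least
$$L^{-2\alpha}\sum_ll^{2\alpha}v_l+\frac{\sigma^2}{a^2}\Big(\frac34\sum_{l\ge1}g(t_l)-\frac{GL}2\Big).$$
By (9), this equals $(1+o(1))\varepsilon^2$. Letting $\delta\to0$ proves the lower bound.

**Lower bound for fixed illuminations.** Let the exposure be at most $B=\sigma\sqrt{3G_0^3/(8\alpha)}\,L^{\alpha+3/2}$, and put $\Lambda=(1+3/(2\alpha))^{1/3}$. Add $\delta B/(\Lambda L)$ to each $E_l$ with $1\le l\le\Lambda L$. This can only lower (11), and the total light is now at most $(1+\delta)B$.

For $0<\lambda\le\Lambda$, put $t_l'=(l/(\lambda L))^\alpha$. Let $v_l=\sigma^2E_l^{-2}(1/t_l'-1)$ for $1\le l<\lambda L$, and $v_l=0$ otherwise. The sum $S(\lambda)=\sum_ll^{2\alpha}v_l$ is continuous and non-decreasing, vanishes for small $\lambda$, and has terms $O(1/L)$. Choose $\lambda$ with $S(\lambda)=1$, or take $\lambda=\Lambda$ if there is none. Then (10) holds and $\lambda$ is bounded away from zero.

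The sum in (11) equals
$$S(\lambda)(\lambda L)^{-2\alpha}+\sigma^2\sum_{1\le l<\lambda L}\frac{(1-t_l')^2}{E_l^2}.$$
By Hölder's inequality, the second term is at least $\sigma^2\big(\sum_{l\ge1}g_0(t_l')\big)^3/(4(1+\delta)^2B^2)$. The whole sum is therefore at least
$$\frac{1-o(1)}{(1+\delta)^2}\,L^{-2\alpha}\Big(S(\lambda)\lambda^{-2\alpha}+\frac{2\alpha}3\lambda^3\Big).$$
If $S(\lambda)=1$, the bracket is at least its value $1+2\alpha/3$ at $\lambda=1$. If $\lambda=\Lambda$, its second term alone equals $1+2\alpha/3$. Letting $\delta\to0$ gives the claimed lower bound.

Finally, $(1-t)^{1/3}(1+t)$ has its unique maximum on $[0,1]$ at $t=\frac12$. Hence $g<g_0$ on $(\frac12,1)$, and $G<G_0$. ∎
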